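# A Realizability Theory of Length Generalization in Deep Attention with Content

Claude

*Autonomous unpublished manuscript*

## Abstract

Can depth or token content let a transformer follow an offset that positional attention cannot? Han, Chai and Wang (2026) characterized the tasks that transfer to all lengths for one positional-only head whose kernel has a strict unique global maximizer. We give a characterization for **any number of layers and heads, with content, and with no maximizer hypothesis**. Our models have exact attention scores and finitely many activation states. Attention is hard, or is a softmax at arbitrary length-dependent temperatures with stochastically rounded activations. Positional heads may use any relative kernel, and content heads may use standard RoPE, ALiBi, T5 biases or no encoding.

Every such model is dominated by finitely many positional heads: on tasks with distinct targets, it is at chance on almost all rows that these heads miss. This gives a necessary and sufficient condition for a task to be realizable to any accuracy at all large lengths. In particular, accuracy on reverse tends to chance, and accuracy on copy is near chance at all but boundedly many lengths between consecutive powers of two. Exceptional lengths do occur for RoPE.

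## 1 Introduction

Many tests of length generalization are *position-driven*: row $i$ must output the token at a prescribed offset behind it. Han, Chai and Wang (2026, Theorem 2) study one relative head that ignores content and whose kernel has a strict unique global maximizer. They show that it succeeds exactly when the demanded offset equals that maximizer on a density-one set of rows. They name content, multiple heads and depth as ways around their theorem and leave these cases open. **We determine what those three resources add.**

**The difficulty, in one example.** Take the RoPE kernel $\kappa(d)=\cos(d+1)$. Its running maximum increases at the *records* $d=0,5,18,24,43,332,\dots$, and row $i$ attends at the last record not exceeding $i$. This head copies perfectly at length $86$, and at infinitely many other lengths. A linear amount of information can therefore cross the middle of the sequence, so no communication bound across that cut is available. Content adds a second problem: earlier layers can mask the best keys and so steer a head to offsets that are not records.

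**Contributions.**

1. **A bound on steering.** Apart from a small fraction of the keys, a head puts large weight only on a bounded number of offsets, which do not depend on the content (Proposition 1). For standard RoPE this holds for all weights.
2. **A characterization at every depth.** Apart from rows that read a few shared positions, a task is realizable if and only if finitely many record sequences supply almost all of its offsets. One layer then suffices (Theorem 1).
3. **Chance accuracy for growing offsets.** Failure occurs per token and on random inputs, even if the model is told the length (Corollary 1).

**Organization.** §2 reviews earlier work, §§3–4 define the model and record sets, §5 gives the results, and §6 states their limits. Appendix A contains the full proofs.

## 2 Related Work

**Theory of length generalization.** The closest work is Han et al. (2026). Their monotone and ladder kernels, which show that their maximizer hypothesis is needed, are examples of infinite record sets. Huang et al. (2025) exclude copying with repeated tokens by a communication bound for limit transformers, whose positional information is periodic or local.

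**Copying.** Wen et al. (2026) show that one shift-invariant layer cannot copy, while two RoPE layers can copy up to a length set by their norm. Guo et al. (2026) prove failure on constant strings for eventually constant biases under rounded summation. They and Jelassi et al. (2024) also build copying models whose size grows with the length.

**Expressivity of RoPE.** Jerad et al. (2026) and Li et al. (2026) study language recognition when rotations are rounded to finitely many values. Rounding removes the infinite record sets that arise here. Like Li et al., we use the transcendence of $\pi$ to handle the standard frequencies.

**Tools.** Simulating a network by local views and a short public message follows Valiant's (1992) common-bits model. Sanford et al. (2023) apply communication arguments to attention. Estimating a softmax from its largest terms and a uniform sample appears in Mussmann et al. (2017). Our partition of positions adapts Calinescu et al. (2004). Proposition 3(b) adapts the familiar decomposition of the hypercube into induced matchings.

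**Positioning.** The table compares conclusions. The arithmetic conventions of these works differ, so the middle four rows are not special cases of our result.

| | depth | content | positional scores | conclusion |
|---|---|---|---|---|
| Han et al. | one head | no | strict global maximizer | task criterion |
| Wen et al. | one layer | yes | shift-invariant | copy fails on some input |
| Huang et al. | any | yes | periodic or local | copy fails on some input |
| Guo et al. | any | yes | eventually constant | copy fails on constant strings |
| Li et al. | any | yes | rounded RoPE | regular languages classified |
| **Theorem 1** | any | yes | exact RoPE, ALiBi, T5; any kernel in positional heads | task criterion; chance accuracy |

## 3 Setup

**Tasks.** The tokens $x_0,\dots,x_{L-1}$ are independent and uniform over $v\ge2$ symbols. A task specifies scored rows $S_L\subseteq[0,L)$ and targets $t_L(i)\in[0,i]$, with offsets $\delta_L(i)=i-t_L(i)$. For a model with outputs $y_i$, put
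$$\mathrm{acc}_L=\frac1{|S_L|}\sum_{i\in S_L}\Pr[y_i=x_{t_L(i)}],\qquad \mathrm{adv}(i,j)=\Big|\Pr[y_i=x_j]-\frac1v\Big|.$$
Copy and reverse score the rows $i\ge\lceil L/2\rceil$. Their targets are $i-\lceil L/2\rceil$ and $2\lceil L/2\rceil-1-i$, respectively.

A task is *proper* if there is an integer $\mu$ such that, for large $L$, we have $|S_L|\ge L/\mu$ and at most $\mu$ positions are the target of more than $\mu$ rows. Those positions are *anchors*. A scored row is *free* if its target is not an anchor. Skip-$k$, fixed-position retrieval, copy and reverse are all proper.

**Models.** A model has a finite state set $Q$ and $D$ layers of $H$ heads.

- The input state is $h_i^0=f_{L,i}(x_i,h^D_{i-1})$, with the second argument omitted at $i=0$. The maps $f_{L,i}$ are arbitrary. They can insert delimiters, quantized absolute encodings and length-dependent hints, or feed back generated tokens.
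- A head has a kernel $\kappa_{ab}:\mathbb N\to\mathbb R$ for each $a,b\in Q$, where $\mathbb N=\{0,1,\dots\}$. In layer $\ell$, row $i$ gives key $j\le i$ the score $\kappa_{ab}(i-j)$, with $a=h_i^{\ell-1}$ and $b=h_j^{\ell-1}$.
- A *hard* head gives weight $w_{ij}=1$ to the best key. It breaks ties always toward the nearest key or always toward the farthest. A *soft* head uses softmax weights with any prescribed inverse temperatures $\beta_{L,i}\in[0,\infty]$, where $\infty$ means averaging over the maximizers.
- The head outputs the probability vector $\sum_jw_{ij}\mathbf 1_{h_j^{\ell-1}}\in\mathbb R^Q$, which determines any weighted average of values.
- The state $h_i^\ell$ is drawn, with fresh randomness, from a law that depends on $\ell$, on $h_i^{\ell-1}$, and continuously on the $H$ head outputs. The output $y_i$ is a function of $h_i^D$.

The last rule covers any continuous feed-forward block followed by stochastic rounding. With hard heads it covers every deterministic update, since a map on vertices of simplices extends multilinearly.

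## 4 Record Sets and Admissible Heads

Given a kernel and a tie rule, write $d'\succ d$ if $\kappa(d')>\kappa(d)$, or if the values tie and the rule prefers $d'$. For soft heads we use the nearest-key rule. The *record set* of $\kappa$ is
$$R=\{d:\ d\succ d'\text{ for all }d'<d\},\qquad\text{and we put}\qquad c_R(i)=\max(R\cap[0,i]).$$
The best offset in $[0,i]$ is a record, and no later offset in that range is one. So a hard head with the single kernel $\kappa$ attends at offset $c_R(i)$. Every set $R\subseteq\mathbb N$ containing $0$ occurs: take $\kappa(d)=d$ on $R$ and $-1$ elsewhere.

If $\kappa$ has a strict unique global maximizer $c$, then $R$ is finite and $c_R(i)=c$ for $i\ge c$. This recovers the deep-row criterion of Han et al. We call $R$ *sparse* if it has at most one element in each dyadic block $[2^{m-1},2^m)$.

A head is *positional* if $\kappa_{ab}$ does not depend on $b$. A head is **admissible** if it is positional, with arbitrary kernels, or if each of its kernels has one of two types.

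- **Drifting:** for some integer $e\ne0$, we have $d+e\succ d$ for all large $d$.
- **Rotary:** $\kappa(d)=\sum_kA_k\cos(\theta_kd+\phi_k)$ is a finite sum, and there are $\omega_1,\dots,\omega_r$, with $1,\omega_1,\dots,\omega_r$ linearly independent over $\mathbb Q$, such that each $\theta_k/2\pi$ lies in some $\mathbb Q+\mathbb Z\omega_c$.

A model is admissible if all its heads are.

Eventually constant kernels, such as T5 biases and NoPE, are drifting with $e=\pm1$. An ALiBi slope plus any bounded term is drifting with $e$ large and negative.

Standard RoPE has $\theta_k=\varrho^k$, where $\varrho=B^{-1/m}$ and $B>1$ is rational. It is rotary for all weights. Indeed, let $s\ge1$ be least with $\varrho^s\in\mathbb Q$. The polynomial $X^s-\varrho^s$ is irreducible over $\mathbb Q$, because a monic factor of degree $s'$ has constant term of modulus $\varrho^{s'}$. Since $\pi$ is transcendental, $2\pi,1,\varrho,\dots,\varrho^{s-1}$ are independent over $\mathbb Q$. Each $\theta_k$ is a rational multiple of one of these powers, so we may take $\omega_c=\varrho^{c-1}/(2\pi M)$ for a common denominator $M$. Every rational schedule and almost every real schedule is also rotary.

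## 5 Theory

**The question behind the results.** How many offsets can content make a head use on a positive fraction of the keys? Proposition 1 shows that the number is bounded. Proposition 2 converts this into an accuracy bound, and Theorem 1 joins the bounds at different lengths.

**Proposition 1 (Few heavy offsets).** *Fix an admissible head, an integer $k\ge1$ and $\eta>0$. There is $K$ such that every $n$ has a set $\Delta$ of at most $K$ offsets with the following property. For all state sequences, all temperatures, and every interval $W$ of at most $n$ positions,*
$$\#\{j\in W:\ w_{ij}\ge1/k\text{ for some }i\in W\text{ with }i-j\notin\Delta\}\le\eta n.$$

*Proof sketch (full proof in A.1–A.2).* Suppose $d+e,\dots,d+Te$ all beat $d$. A heavy key $j$ at offset $d$ then has few keys of its own state among $j-e,\dots,j-Te$, so such keys are rare. We cover all but boundedly many offsets by progressions of this kind. Near a peak of a rotary kernel, we find them by convexity and induction on the dimension of a lattice.

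**Proposition 2 (Window bound).** *Fix an admissible model and $\varepsilon>0$. There is $K$ such that every $n$ has a set $\Gamma_n$ of at most $K$ offsets with the following property. Let $L$ be arbitrary, let $W\subseteq[0,L)$ be an interval of at most $n$ positions, and let $S\subseteq W$. If $t:S\to W$ is injective, $t(i)\le i$ and $i-t(i)\notin\Gamma_n$ for all $i\in S$, then*
$$\sum_{i\in S}\mathrm{adv}(i,t(i))\le\varepsilon n.$$

*Proof sketch (full proof in A.3).* Partition $W$ into bounded cells that the offsets of Proposition 1 rarely leave. The cells need not be intervals. A message of small entropy lets each cell compute its outputs, so these outputs carry little information about other cells.

**Theorem 1 (Characterization at every depth).**

*(a) For every admissible model and $\varepsilon>0$ there are finitely many sparse record sets $R_1,\dots,R_K$ with the following property. For every $L$, every $S\subseteq[0,L)$, and every injective target map $t$ on $S$ with $i-t(i)\notin\{c_{R_1}(i),\dots,c_{R_K}(i)\}$ for all $i\in S$,*
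$$\sum_{i\in S}\mathrm{adv}(i,t(i))\le\varepsilon L.$$

*(b) For a proper task, the following are equivalent.*

1. *For every $\varepsilon>0$, some admissible model has $\liminf_L\mathrm{acc}_L\ge1-\varepsilon$.*
2. *For every $\varepsilon>0$, there are finitely many record sets $R_k$ with*
$$\limsup_{L\to\infty}\frac{\#\{\text{free }i\in S_L:\ \delta_L(i)\ne c_{R_k}(i)\text{ for all }k\}}{|S_L|}\le\varepsilon.$$
3. *Condition 1 holds with one layer of hard heads, each of which is positional or has scores independent of the offset.*

*(c) Restrict to models in which every head either has only drifting kernels, or is hard and positional with kernels that have strict unique global maximizers. Then (a) and (b) hold with finite sets $R_k$, and condition 2 becomes*
$$\lim_{K\to\infty}\limsup_{L\to\infty}\frac{\#\{\text{free }i\in S_L:\ \delta_L(i)>K\}}{|S_L|}=0.$$

The proof is in A.4. Part (c) replaces the single offset of Han et al. by a finite set of offsets. Part (b) shows that RoPE and kernels without a maximizer add only record sequences.

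**Corollary 1 (Growing offsets).** *For every admissible model:*

- *On reverse, $\mathrm{acc}_L\to1/v$.*
- *On copy, for each $\varepsilon>0$, the number of lengths in a dyadic block with $|\mathrm{acc}_L-1/v|>\varepsilon$ is bounded independently of the block.*
- *If a proper task has $\delta_L(i)=g(L)$, where $g$ is unbounded and has bounded increments, then $\liminf_L\mathrm{acc}_L\le1/v$. This holds however slowly $g$ grows.*

*Proof.* In Theorem 1(a), the set $R=\bigcup_kR_k$ has at most $K$ elements per dyadic block. The offsets of reverse are distinct, so only $O(K\log L)$ rows have offsets in $R$. For copy, only $O(K)$ lengths per block have $\lceil L/2\rceil\in R$. In the third case the range of $g$ is infinite with bounded gaps, so it has infinitely many values outside $R$. Apply (a) to the remaining rows and lengths, with $\varepsilon$ as small as needed. ∎

Han et al. remark that an anchor head and a content-matching head can solve copy. Any such construction that works at all lengths must leave the class of admissible models.

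**Proposition 3 (Sharpness).**

*(a) The RoPE head $\kappa(d)=\cos(d+1)$ copies perfectly at infinitely many lengths. So Theorem 1(a) needs infinite record sets even for RoPE.*

*(b) Admissibility cannot be dropped, even for one hard head whose score is a content term plus a kernel with a strict unique global maximizer.*

*Proof.* (a) By Lagrange's theorem, the distance from $q/2\pi$ to $\mathbb Z$ reaches a new minimum exactly at the continued-fraction denominators $q_k$ of $1/2\pi$. So the records are the numbers $q_k-1$. As $1/2\pi$ is transcendental, infinitely many partial quotients exceed $1$, and $q_{k+1}\ge2q_k$ infinitely often. For such $k$ and $L=2(q_k-1)$, every scored row has $c_R(i)=L/2$.

(b) For $4^k\le L<4^{k+1}$ with $k\ge1$, demand offset $2^k$ on the rows $i\ge L/2$. Let the input state contain the binary digit $b_i$ of $i$ with place value $2^k$. Use the score $\kappa(i-j)-4\cdot\mathbf 1[b_i=b_j]$, where $\kappa(0)=3$, $\kappa(2^l)=2-1/(l+1)$, and $\kappa=0$ elsewhere. The offsets $0$ and $2^l$ with $l>k$ preserve the digit, whereas $2^k$ flips it. The head therefore selects $2^k$ and solves the task.

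Suppose $K$ record sets hit at least one scored row at every large length. At $L=4^k$, one of them contains $2^k$ and nothing in $(2^k,2^{2k-1}]$. These sets are distinct for $k_0\le k<2k_0$. Thus $K\ge k_0$ for all large $k_0$, and condition 2 fails. ∎

## 6 Limitations

1. **States.** Some restriction on states is necessary. If a state can store $i$ and $t_L(i)$, the score $-(j-t_L(i))^2$ solves every task. Discontinuous rounding after a soft head is not covered.
2. **Frequencies.** For content heads, we leave open schedules that are not rotary in the sense of §4, such as a generic triple with $\theta_3=\theta_1+\theta_2$.
3. **The converse.** Sufficiency in Theorem 1(b) chooses the positional kernels and input maps freely. It says nothing about what training selects. Necessity applies to every subfamily of admissible models.
4. **Tasks and constants.** We do not treat content-dependent targets, per-token accuracy under teacher forcing, or tasks with $o(L)$ scored rows. The constants are large, so the conclusions are asymptotic.

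## 7 Conclusion

The single-head criterion extends to deep models with content once one offset is replaced by finitely many record sequences. On proper position-driven tasks, one layer of positional heads and anchor heads realizes everything that admissible models of any depth can realize.

## A Full proofs

We use two classical theorems (Hardy and Wright, 2008).

- *Kronecker.* If $1,\omega_1,\dots,\omega_r$ are independent over $\mathbb Q$, the positive integer multiples of $\omega$ are dense in $\mathbb R^r/\mathbb Z^r$.
- *Dirichlet.* For reals $b_1,\dots,b_s$ and an integer $J\ge1$, some integer $q\in[1,J^s]$ puts every $qb_k$ within $1/J$ of an integer.

### A.1 Proposition 1 (Few heavy offsets)

**Positional heads.** Put $m=\lfloor\eta n\rfloor$ and discard the keys $j<m$. Suppose $j\ge m$ and $w_{ij}\ge1/k$. A preferred offset receives at least as much weight, and $i\ge d+m$ for $d=i-j$. So $d$ is among the $k$ best offsets in $[0,d+m]$.

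For each query state, put all such $d<n$ into $\Delta$. Any $m+1$ consecutive integers contain at most $k$ of them, since the worst of $k+1$ would have $k$ better offsets in its range. Hence $|\Delta|\le|Q|k\lceil1/\eta\rceil$.

**Other heads.** A *move* is a pair of integers $(e,T)$ with $e\ne0$ and $T\ge1$. Its *cost* is $1/T+|e|/n$. It *improves* $d$ if
$$d+te\ge0\quad\text{and}\quad d+te\succ d\qquad(1\le t\le T).$$

**Lemma 1.** *Let $\kappa$ be drifting or rotary and let $\eta'>0$. There is $K$ such that, for every $n$, some family of moves of total cost at most $\eta'$ improves all but at most $K$ offsets in $[0,n)$.*

We prove this in A.2. Apply it to every $\kappa_{ab}$ with $\eta'=\eta/(k|Q|^2)$, and let $\Delta$ consist of all the exceptional offsets.

Fix $a,b$ and one move $(e,T)$ for $\kappa_{ab}$. Let $B$ be the set of keys in $W$ with state $b$ that receive weight at least $1/k$ from some row in $W$ with state $a$, at an offset improved by this move. Split $W$ into at most $n/T+|e|$ progressions with difference $|e|$ and at most $T$ terms.

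In a progression that meets $B$, choose $j\in B$ so that its other members in $B$ have the form $j-te$ with $1\le t\le T$. Let row $i$ witness $j\in B$. Those other members are visible to $i$, have state $b$, and are preferred to $j$. Each has weight at least $1/k$ in row $i$, so the progression contains at most $k$ members of $B$. Thus $|B|$ is at most $kn$ times the cost of the move. Sum over the moves and over $a,b$. ∎

For the heads of Theorem 1(c), $\Delta$ lies in an interval independent of $n$. A hard positional head never attends beyond its global maximizer, and the drifting case is shown next.

### A.2 Lemma 1 (Improving moves)

We may assume that $n$ is large, by increasing $K$.

**Drifting kernels.** Suppose $d+e\succ d$ for all $d\ge d_0$. With $T=\lceil2/\eta'\rceil$, the move $(e,T)$ improves every $d\ge d_0+T|e|$. Its cost is at most $\eta'$ for large $n$.

**Reduction for rotary kernels.** Let $q$ be a common denominator of the rational parts of the numbers $\theta_k/2\pi$. It suffices to treat each kernel $d\mapsto\kappa(qd+a)$ with $0\le a<q$. Indeed, a move $(e,T)$ for it gives a move $(qe,T)$ for $\kappa$ of at most $q$ times the cost. Constant kernels are drifting. After renaming $q\omega$ as $\omega$ and dropping constants, we may assume
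$$\kappa(d)=F(d\omega),\qquad F(y)=\sum_{c=1}^rf_c(y_c),\qquad r\ge1,$$
where each $f_c$ is a nonconstant trigonometric polynomial of period $1$.

Each $f_c$ is analytic and has finitely many critical points per period. Choose $\rho\in(0,1/4)$ so that, at every local maximum $y^*_c$ of every $f_c$,
$$-f_c''(y_c^*+u)\asymp|u|^{m_c}\qquad(|u|\le2\rho)\tag{1}$$
for an even integer $m_c\ge0$ depending on the maximum. Implied constants depend only on $F$.

**Offsets away from the peaks.** Suppose that some $d\omega_c$ is farther than $\rho$ from every local maximum of $f_c$. Then $f_c$ increases strictly for a distance $\rho$ from $d\omega_c$ in some direction $\sigma=\pm1$.

Fix $T$. Let $\iota>0$ be the least oscillation of $f_c$ on an interval of length $\rho/T$. By Kronecker's theorem there is an integer $e>0$ such that
$$\big|F(y+te\omega)-F\big(y+t\sigma(\rho/T)\mathbf 1_c\big)\big|<\iota\qquad(y\in\mathbb R^r,\ 1\le t\le T),$$
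where $\mathbf 1_c$ is the $c$-th unit vector. The move $(e,T)$ improves $d$ and depends only on $(c,\sigma,T)$. These $2r$ moves cost $2r/T+O_T(1/n)$ in total. This is at most $\eta'/2$ if $T$, and then $n$, is large.

**Offsets near a peak.** Every remaining offset satisfies $d\omega\equiv y^*+u\pmod{\mathbb Z^r}$, with $u\in[-\rho,\rho]^r$, for one of the finitely many local maxima $y^*$ of $F$. Fix $y^*$ and call $(d,u)\in\mathbb R^{1+r}$ the *lift* of $d$. Write $d(z)$ for the first coordinate of a vector $z$. Differences of lifts lie in the lattice
$$\Lambda=\{(e,u):\ e\in\mathbb Z,\ u\equiv e\omega\ (\mathrm{mod}\ \mathbb Z^r)\}.$$
Put $P(d,u)=-F(y^*+u)$. By (1), $P$ is convex on $\Omega=\mathbb R\times[-2\rho,2\rho]^r$, and strictly convex in $u$ there. Distinct lifts have distinct $u$. For $\mathbf e\in\Lambda$, the move $(d(\mathbf e),T)$ improves the offset with lift $z$ whenever
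$$d(z+t\mathbf e)\ge0\quad\text{and}\quad P(z+t\mathbf e)<P(z)\qquad(1\le t\le T).\tag{2}$$

**Claim.** *For each $s\le r+1$ there are $\gamma_s\in(0,1]$ and $N_s$, independent of $n$, with the following property. Let $X$ consist of $N\ge N_s$ lifts of offsets in $[0,n)$, with affine hull of dimension at most $s$. Then there are $\mathbf e\in\Lambda$, $T\ge1$ and $X'\subseteq X$ such that (2) holds on $X'$ and*
$$T|d(\mathbf e)|\le2n,\qquad T|X'|\ge N^{1+\gamma_s}.$$

The Claim finishes the proof of the lemma. With $\gamma=\gamma_{r+1}$, its move costs at most $3/T\le3|X'|N^{-1-\gamma}$. Start with all lifts, and repeatedly remove $X'$ while at least $K\ge N_{r+1}$ points remain. Charge each cost equally to the points removed. The total is at most
$$3\sum_{m\ge1}\max(m,K)^{-1-\gamma}=O(K^{-\gamma}).$$
For large $K$, the sum over all peaks is at most $\eta'/2$.

*Proof of the Claim.* We use induction on $s$. The case $s=0$ is vacuous with $N_0=2$ and $\gamma_0=1$. For $s\ge1$, put $\nu=\gamma_{s-1}/4$ and $\gamma=\gamma_s=\nu/(4s)$, and let $N$ be large.

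If at least $N^{1-\nu}$ points of $X$ lie in an affine subspace of dimension less than $s$, apply the induction hypothesis to them. This suffices because $(1-\nu)(1+\gamma_{s-1})\ge1+\gamma$. So assume:

$(*)$ Every subset of $X$ with at least $N^{1-\nu}$ points affinely spans the $s$-dimensional affine hull $V$ of $X$.

Let $z_*$ minimize $P$ on $\operatorname{conv}X$, and define the *level* $\operatorname{lev}(z)=P(z)-P(z_*)$. At most one point of $X$ has level $0$. Sort the other points into bands $\operatorname{lev}\in[2^m,2^{m+1})$, $m\in\mathbb Z$.

*Case 1: some band $[\tau,2\tau)$ contains a set $Y$ of at least $N^{1-\gamma}$ points.* Take a simplex $\Sigma$ of maximal $s$-dimensional volume with vertices in $Y$. Identify $V$ with $\mathbb R^s$ so that $\Sigma$ is the standard simplex, and use the sup norm. Maximality gives $Y\subseteq[-1,1]^s$.

Split this cube into $J^s$ equal cubes, where $J=\lfloor N^{3\gamma}\rfloor$. One of them contains at least $N^{1-\nu}$ points of $Y$. By $(*)$, their differences include $s$ independent lattice vectors of norm at most $2/J$. Hence every vector parallel to $V$ is within $s/J$ of a lattice vector parallel to $V$.

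The simplex $\Sigma'=\frac34z_*+\frac14\Sigma$ lies in $\operatorname{conv}X$, and its points have level below $\tau/2$ by convexity. It contains a ball of radius $1/(8s)$, with centre $g$ say. Choose $X'\subseteq Y$ of diameter at most $1/(16s)$ with $|X'|\ge|Y|/(32s)^s$, and fix $z'\in X'$. Put $T=\lfloor J/(16s^2)\rfloor$, and take $\mathbf e\in\Lambda$ parallel to $V$ and within $s/J$ of $(g-z')/T$.

For every $z\in X'$, the point $z+T\mathbf e$ is within $1/(8s)$ of $g$, so it lies in $\Sigma'$. Convexity gives (2) and $T|d(\mathbf e)|\le n$. Finally, $T|X'|$ is at least a constant times $N^{1+2\gamma}$, which suffices.

*Case 2: every band has fewer than $N^{1-\gamma}$ points.* We find a single point satisfying (2) with $T=N^2$.

We first need a growth estimate. Put $E=2+\max_cm_c$. Let $p'$ be an affine combination of points of $X$ with level at most $\tau$, with coefficients of absolute sum at most $A$. If $A^E\tau$ is below a suitable constant, then
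$$p'\in\Omega\quad\text{and}\quad\operatorname{lev}(p')=O(A^E\tau).\tag{3}$$
To prove this, let $u^*$ be the $u$-part of $z_*$ and put $\psi_c(b)=b^2(|u^*_c|+|b|)^{m_c}$. For $z=(d,u)\in\Omega$, Taylor's formula and (1) give
$$\operatorname{lev}(z)-\nabla P(z_*)\cdot(z-z_*)\asymp\sum_c\psi_c(u_c-u_c^*).$$
Here we used $\int_0^1(1-t)|a+tb|^m\,dt\asymp(|a|+|b|)^m$, which follows from homogeneity and compactness. The linear term is nonnegative on $\operatorname{conv}X$, since $z_*$ is a minimizer. So at each of the given points, the linear term and every $\psi_c$ term lie between $0$ and $O(\tau)$. At $p'$, they are $O(A\tau)$ and $O(A^E\tau)$, respectively. Since $\psi_c(b)\ge|b|^{m_c+2}$, the $u$-part of $p'$ is within $\rho$ of $u^*$. This proves (3).

Now let $Z\subseteq X$ have at least $N/4$ points. Let $Z^-$ consist of its $\lceil|Z|/2\rceil$ points of lowest level, and let $z$ be a point of $Z$ of highest level. The set $Z\setminus Z^-$ meets at least $N^\gamma/9$ bands, so
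$$\max_{Z^-}\operatorname{lev}\le2^{\,2-N^\gamma/9}\operatorname{lev}(z),\qquad0<\operatorname{lev}(z)=O(1).\tag{4}$$
Take $p,p_0,\dots,p_s\in Z^-$ with $p_0,\dots,p_s$ affinely independent. Suppose that
$$\mathbf e=\lambda(p-z)+\mathbf b\in\Lambda,\qquad\mathbf b=\sum_{k=1}^sb_k(p_k-p_0),\qquad|b_k|\le1,\qquad N^{-6s-2}\le\lambda\le N^{-2}.\tag{5}$$
Then $z+t\mathbf e=(1-t\lambda)z+t\lambda p'$, where $p'=p+\mathbf b/\lambda$. The point $p'$ is an affine combination of points of $Z^-$, with $A$ polynomial in $N$. By (3) and (4), $p'\in\Omega$ and $P(p')<P(z)$. Convexity gives the second inequality of (2) for $t\le T=N^2$.

It remains to choose $Z$ and arrange (5) so that $T|d(\mathbf e)|\le2n$ and
$$d(z+t\mathbf e)=(1-t\lambda)d(z)+t\lambda d(p)+t\,d(\mathbf b)\ge0.$$
Let $h$ be a median of $d(\cdot)$ on $X^-$. At least $N/4$ points of $X^-$ have $d\le h$, and at least $N/4$ have $d\ge h$.

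- *Suppose some $p\in X^-$ has $d(p)\ge N^3h$.* Take $Z=X$. By $(*)$, choose the $p_k$ with $d(p_k)\le h$. Put $\lambda=N^{-2}$, and obtain $\mathbf e$ by rounding the coordinates of $\lambda(p-z)$ in the basis $(p_k-p_0)$. Then $|d(\mathbf b)|\le sh$. Hence $d(z+t\mathbf e)\ge t(N-s)h\ge0$, and $T|d(\mathbf e)|\le n+N^2sh\le2n$.
- *Otherwise,* let $Z$ be the set of points of $X^-$ with $d\in[h,N^3h]$. Choose the $p_k\in Z^-$ by $(*)$ and put $p=p_0$. Apply Dirichlet's theorem, with $J=N^6$, to the coordinates of $N^{-6s-2}(p-z)$ in the basis $(p_k-p_0)$. This gives (5) with $\lambda=qN^{-6s-2}$ and $|b_k|\le N^{-6}$. Then $T|d(\mathbf b)|\le sh/N\le h$. Hence $d(z+t\mathbf e)\ge h-h=0$, and $T|d(\mathbf e)|\le n+h\le2n$.

In both situations $X'=\{z\}$ proves the Claim. ∎

### A.3 Proposition 2 (Window bound)

Let $\eta$ be the reciprocal of a large integer. Implement each update by comparing an independent uniform variable $\xi_{i,\ell}\in[0,1]$ with the cumulative probabilities of its law. By uniform continuity, there is $\zeta\in(0,1)$ such that changing every head output by at most $2\zeta$ in $\ell^1$ changes these thresholds by at most $\eta/|Q|$.

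Take an integer $k\ge H|Q|/(\eta\zeta)^2$. Let $\Delta$ be the union of $\{1\}$ and the sets given by Proposition 1 for all $DH$ heads, with parameters $k,\eta,n$. Its size is bounded independently of $n$.

**Cells.** Put $G_m=\{\sum_{d\in\Delta}a_dd:\ a_d\in\mathbb Z,\ |a_d|\le m\}$. Since $|G_m|\le(2m+1)^{|\Delta|}$, some $m\ge1$, bounded in terms of $\eta$ and $|\Delta|$, satisfies $|G_{m+1}|\le(1+\eta)|G_{m-1}|$. Define $\Gamma_n=G_{2m}\cap\mathbb N$.

Give all integers independent uniform labels in $[0,1]$. The *centre* of $j$ is the point of least label in $j+G_m$. The positions of $W$ with a common centre form a *cell*. Two positions in one cell differ by an element of $G_{2m}$, so $i$ and $t(i)$ lie in different cells for every $i\in S$.

Call $j\in W$ a *boundary* position if $j$ and $j+d$ have different centres for some $d\in\Delta$. This cannot happen if the least label in $j+G_{m+1}$ lies in $j+G_{m-1}$, so it has probability at most $\eta$. Fix labels for which there are at most $\eta n$ boundary positions.

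**Estimating the heads.** Run the model. Let $E_0$ consist of the boundary positions and the keys counted by Proposition 1 for any head. Then $|E_0|\le(DH+1)\eta n$. Independently of the run, form $A\subseteq W$ by including each position independently with probability $\eta$.

For a row $i\in W$, call a visible key *known* if it precedes $W$, lies in the cell of $i$, or lies in $E_0$. Every key of weight at least $1/k$ is known. Indeed, for such a key $j\in W$, either $i-j\notin\Delta$ and $j\in E_0$, or $i-j\in\Delta$ and $j$ is a boundary position or shares the cell of $i$.

Give each known key multiplicity $m_j=1$, each other visible key in $A$ multiplicity $1/\eta$, and the rest multiplicity $0$. Let $\hat u$ be the output of the head on this multiset of keys, with their true states. Let $u$ be the true output, and put $\tilde u=\sum_jm_jw_{ij}\mathbf 1_{h_j^{\ell-1}}$. For hard and soft heads alike, $\hat u=\tilde u/\|\tilde u\|_1$ whenever $\tilde u\ne0$.

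Conditionally on the run, $\tilde u$ has mean $u$, and
$$\mathbb E\|\tilde u-u\|_1^2\le\frac{|Q|}{\eta}\sum_{j\text{ not known}}w_{ij}^2\le\frac{|Q|}{\eta k}.$$
So with probability at least $1-\eta$, all $H$ heads of a given row and layer have $\|\tilde u-u\|_1\le\zeta$, and hence $\|\hat u-u\|_1\le2\zeta$.

On that event, using the estimates changes the update only if $\xi_{i,\ell}$ is within $\eta/|Q|$ of a true threshold. The true thresholds are independent of $\xi_{i,\ell}$, so this has unconditional probability at most $2\eta$. Let $E_1$ be the set of rows at which some update changes. Then $\mathbb E|E_1|\le3D\eta n$.

**The message.** Let $M$ list $E_0$, $E_1$, and all states at the positions in $A\cup E_0\cup E_1$. It can be written as a word of length $n$ over a fixed alphabet, with $O(\eta n)$ nonblank symbols in expectation. Subadditivity and concavity of entropy give
$$\operatorname{Ent}(M)=O\big(\eta\log(1/\eta)\big)\,n,$$
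with a constant depending only on $D$, $H$ and $|Q|$.

Let $U$ consist of $A$, all the variables $\xi_{i,\ell}$, and the tokens before $W$. It determines every state before $W$, and it is independent of the tokens in $W$.

The states in a cell are determined by $U$, $M$ and the tokens of that cell. To see this, process its rows in increasing order. The state $h^D_{i-1}$ is available, because $i-1$ precedes $W$, lies in the cell, or is a boundary position. This gives $h_i^0$. If $i\in E_1$, read its states from $M$. Otherwise compute them layer by layer from the estimates $\hat u$, which use only available states.

**Information.** Colour the cells red and blue, and let $Y$ consist of $U$ and the blue tokens. Given $Y$, the red tokens are independent and uniform. Therefore
$$\sum_{j\text{ red}}I(x_j;Y,M)\le I(x_{\mathrm{red}};M\mid Y)\le\operatorname{Ent}(M).$$
If $i$ is blue, then $y_i$ is a function of $(Y,M)$. For red $j$, Pinsker's inequality then gives $\mathrm{adv}(i,j)\le\sqrt{I(x_j;Y,M)/2}$. By injectivity of $t$ and the Cauchy–Schwarz inequality, the blue rows with red targets have total advantage at most $\sqrt{n\operatorname{Ent}(M)/2}$.

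Under a uniformly random colouring, each $i\in S$ is such a row with probability $1/4$. Averaging over colourings gives
$$\sum_{i\in S}\mathrm{adv}(i,t(i))\le4\sqrt{n\operatorname{Ent}(M)/2}\le\varepsilon n$$
for small $\eta$. ∎

For the models of Theorem 1(c), $\Delta$ lies in an interval independent of $n$, and therefore so does $\Gamma_n$.

### A.4 Theorem 1 (Characterization at every depth)

**(a)** Apply Proposition 2 with $\varepsilon/5$ to get sets $\Gamma_n$ of size at most $K_0$. Apply it again with $\varepsilon'=\varepsilon/(5K_0)$ to get sets $\Gamma'_n$ of size at most $K$.

Let $m(d)$ be the least $m\ge0$ with $d<2^m$. Call $d$ *alive at scale* $m\ge m(d)$ if $d\in\Gamma'_{2^{l+1}}$ for every $l\in[m(d),m]$. The scales at which $d$ is alive form a possibly empty interval starting at $m(d)$. At most $K$ offsets are alive at any scale.

Colour the offsets with nonempty intervals greedily, in increasing order, so that intervals of one colour are disjoint. An earlier interval that meets the interval of $d$ contains $m(d)$, so $K$ colours suffice. Let $R_k$ be the $k$-th colour class together with $0$. Offsets of one colour have distinct values of $m(d)$, so $R_k$ is sparse.

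Given $L$, let $m$ be least with $L\le2^m$. If $d$ has colour $k$ and is alive at scale $m$, then every larger element of $R_k$ is at least $2^m$. Thus $c_{R_k}(i)=d$ for $d\le i<L$. By the hypothesis on $t$, no row of $S$ has an offset that is alive at scale $m$.

The rows with offsets outside $\Gamma_L$ have total advantage at most $\varepsilon L/5$. Consider one of the at most $K_0$ offsets $d$ of the remaining rows. There is $l\in[m(d),m]$ with $d\notin\Gamma'_{2^{l+1}}$. Since $d<2^l$, each row with offset $d$ lies, together with its target, in one of the windows
$$[a2^l,(a+2)2^l)\cap[0,L),\qquad0\le a<2^{m-l}.$$
By Proposition 2, these rows contribute at most $2^{m-l}\varepsilon'2^{l+1}\le4\varepsilon'L$. The total is at most $\varepsilon L/5+4K_0\varepsilon'L=\varepsilon L$.

**(b)** $1\Rightarrow2$. Take a model with $\liminf_L\mathrm{acc}_L\ge1-\varepsilon/4$, and apply (a) with $\varepsilon/(4\mu^2)$. Let $B_L$ be the set of free rows missed by the resulting record sets. It splits into $\mu$ sets on each of which $t_L$ is injective. Its total advantage is therefore at most $\varepsilon L/(4\mu)\le\varepsilon|S_L|/4$. Counting expected errors gives
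$$(1-\mathrm{acc}_L)|S_L|\ge(1-1/v)|B_L|-\varepsilon|S_L|/4.$$
Since $v\ge2$, we get $\limsup_L|B_L|/|S_L|\le\varepsilon$.

$2\Rightarrow3$. Use one hard positional head for each $R_k$, with the kernel of §4. Let the input state record the token, the index of the anchor at that position if there is one, and the index of a head to read. Add $\mu$ hard heads, of which the $a$-th gives score $1$ to the $a$-th anchor and $0$ to other keys. Their kernels are constant, so they are admissible. Every scored row, except the missed free rows, has a head that selects its target. The input map names that head, and the update outputs the token it selects.

$3\Rightarrow1$ is immediate.

**(c)** By the last remark of A.3, there is $K$ with $\Gamma_L\subseteq[0,K]$ for all $L$. Proposition 2 then gives (a) with $R_k=\{0,k\}$ for $0\le k\le K$. The proof of (b) is unchanged, because the kernel of §4 has a strict unique global maximizer when $R$ is finite. Finitely many finite record sets supply only bounded offsets, and the sets $\{0,k\}$ supply all offsets up to $K$. This gives the stated form of condition 2. ∎
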